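# Analyze Gauss in Any Low-Regret Norm: Private Estimation at the Square Root of the Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the private release of a bounded statistic in $\mathbb R^N$ whose sensitivity and error are both measured in an arbitrary norm. Given a finite set $\mathcal H$ of candidate answers, the exponential mechanism pays $\log|\mathcal H|$ for privacy. We show that low regret buys a square root. If online linear optimization in the norm has regret $R\sqrt T$, then an adaptive sequence of Gaussian mechanisms is $(\epsilon,\delta)$-differentially private and has error
$$O\big(R\sqrt{\log N}\big)\cdot\Big(\text{distance to }\mathcal H+\sqrt{\log|\mathcal H|\log(1/\delta)}/\epsilon\Big).$$
For the spectral norm on $n\times n$ matrices the leading factor is $O(\log n)$. This gives nearly optimal sample complexity for releasing a matrix-valued query. Under concentrated differential privacy, it also determines the minimax spectral error of every bounded convex model, up to logarithmic factors and the cost of one scalar query.

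The general mechanism is not computationally efficient. For principal component analysis we give a polynomial-time algorithm. It hides any change of spectral norm one, needs no eigenvalue gap, and loses variance $\tilde O(k\sqrt{kn})$, which is nearly optimal for $k\le n/2$. Finally, we prove a square-root bound for every finite optimization problem with low regret, convex or not. That result guarantees KL stability, which is weaker than differential privacy with negligible $\delta$.

## 1 Introduction

Matrices that arise in data analysis often have short descriptions. They may be close to low rank, or to a model with few parameters, or to a sum over a small sample of the records. A private algorithm ought to profit from this. The standard tool is the exponential mechanism [18, 6]: if a good answer can be written in $d$ bits, one can be found privately with additional error $O(d/\epsilon)$.

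Many of the best bounds for approximate differential privacy replace $d$ by $\sqrt d$. Dwork, Talwar, Thakurta and Zhang [10] showed that Gaussian noise finds a top principal component, an object of about $n$ bits, with error $\tilde O(\sqrt n)$. Their privacy analysis is Euclidean: one row changes the covariance by at most one in Frobenius norm. Suppose instead that an individual contributes a block of rows, or a Hessian, of *spectral* norm one. The same mechanism then has error $\tilde O(n)$, and the square root is gone.

This work asks which geometries admit the square root. The answer comes from the other half of [10], where privacy is used to prove a regret bound. We run that connection backwards.

**From Regret to Gaussian Noise:** Fix a norm in which online linear optimization has regret $R\sqrt T$. Any bounded statistic of sensitivity one that has an accurate $d$-bit description can be released at a privacy cost of $\tilde O(R\sqrt d)$. The statistic need not be linear, and the set of descriptions need not have any structure. The ambient dimension enters only through its logarithm.

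The mechanism keeps a public posterior on the value of the statistic. In each round it asks the Gaussian mechanism for the low-sensitivity query of largest posterior variance. If no query has large variance, duality produces a rapidly mixing random walk that takes short steps. Low regret keeps such a walk from travelling far, so the posterior is already concentrated. Otherwise the answer is informative, and there are only $d$ bits to learn.

**Optimality:** For sums of matrices over a data universe $U$, we obtain sample complexity $\tilde O(\sqrt{\log|U|}/\alpha^2)$ for spectral error $\alpha$. Up to logarithmic factors, this many records are needed even when all the matrices are diagonal [8]. Under concentrated differential privacy, we also prove a lower bound for each bounded convex model separately.

**Granularity of Privacy:** The guarantees of [10] were left incomparable with those for privacy under spectral-norm changes, because the latter depended on an eigenvalue gap. We remove the gap and determine the optimal variance loss in the stronger model, up to logarithmic factors. For the top component, protecting an arbitrary change of spectral norm one costs only $O(\sqrt{\log n})$ times the error that [10] obtains for a single row.

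**Optimization:** The same random walks give error $O(R\sqrt{\log|\Theta|})$ for selection from any finite set $\Theta$. Here the result falls short of full differential privacy. We bound the KL divergence between neighbors, which gives only a polynomial dependence on $1/\delta$. Whether a polylogarithmic dependence is possible in general remains open. For PCA, the algorithm above achieves it.

Section 2.5 compares these results with earlier work.

## 2 Preliminaries

### 2.1 Notations and definitions

For matrices, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. The eigenvalues of a symmetric matrix are $\lambda_1\ge\lambda_2\ge\cdots$. The Euclidean norm of a vector is $|\cdot|$, and $\|\cdot\|$ is a general norm on $\mathbb R^N$. We assume $n,N\ge2$, and that candidate sets have at least two elements.

**Definition 1 (Regret constant).** Let $K$ be a symmetric convex subset of the unit ball of $\|\cdot\|$. The pair $(K,\|\cdot\|)$ has *regret constant* $R\ge1$ if there is a rule that chooses $w_t$ in the dual unit ball as a function of $u_1,\dots,u_{t-1}$, such that for all $T$ and all $u_1,\dots,u_T\in K$,
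$$\Big\|\sum_{t\le T}u_t\Big\|-\sum_{t\le T}\langle w_t,u_t\rangle\le R\sqrt T .\tag{1}$$
When $K$ is not mentioned, it is the whole unit ball.

The left side of (1) is the regret against the best fixed point of the dual ball. The Euclidean norm has $R=O(1)$, and $\ell_\infty$ has $R=O(\sqrt{\log N})$. The spectral norm on symmetric $n\times n$ matrices has $R=O(\sqrt{\log n})$, by matrix multiplicative weights [27] applied to $\mathrm{diag}(u_t,-u_t)$ and the doubling trick.

Data sets carry a symmetric neighbor relation. A statistic $s$ is *$K$-sensitive* if $s(x)-s(x')\in K$ for all neighbors $x,x'$. It has *sensitivity one* if this holds for the unit ball.

### 2.2 Basic tools in differential privacy

A mechanism $\mathcal M$ is *$\rho$-zCDP* if the Rényi divergences satisfy $D_a(\mathcal M(x)\|\mathcal M(x'))\le\rho a$ for all neighbors and all $a>1$.

**Theorem 2 ([7]).**

1. *Adding $\mathcal N(0,\sigma^2I)$ to a function of Euclidean sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP.*
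2. *The parameter $\rho$ adds under adaptive composition. It is preserved by post-processing and by data-independent mixtures.*
3. *A $\rho$-zCDP mechanism has KL divergence at most $\rho j^2$ between data sets that are $j$ neighbor steps apart.*
4. *A $\rho$-zCDP mechanism is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-differentially private for every $\delta\in(0,1)$.*

For $\epsilon\le1$ and $\delta\le1/e$, each zCDP upper bound below therefore gives an $(\epsilon,\delta)$ bound on substituting
$$\rho^{-1/2}=3\sqrt{\ln(1/\delta)}/\epsilon .$$
We assume $0<\rho\le1$ throughout.

Write $\mathsf J(p,q)=\mathrm{KL}(p\|q)+\mathrm{KL}(q\|p)$. We call a mechanism *$\rho$-KL-stable* if $\mathsf J(\mathcal M(x),\mathcal M(x'))\le\rho$ for all neighbors (compare [4]). Every term of $\mathsf J=\sum(p-q)\ln(p/q)$ is nonnegative, so this implies $(\epsilon,\rho/\epsilon)$-differential privacy for every $\epsilon>0$.

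### 2.3 Background on reversible random walks

Take a finite graph, a distribution $\pi$ of full support on its vertices, and edge weights $w_e\ge0$ of total $W$. The *$(\pi,w)$-walk* $(X_t)_{t\ge0}$ starts from $\pi$ and jumps from $x$ to a neighbor $x'$ at rate $w_{xx'}/\pi(x)$. It is stationary and reversible, and it makes $2W$ jumps per unit time in expectation.

Let $P_tg(x)=\mathbb E[g(X_t)\mid X_0=x]$. Suppose that every real function $g$ satisfies
$$\mathrm{Var}_\pi(g)\le\sum_{e=\{x,x'\}}w_e\,(g(x)-g(x'))^2 .\tag{2}$$
Then the spectral gap is at least one, so $P_t$ contracts mean-zero functions in $L_2(\pi)$ by the factor $e^{-t}$.

The next lemma is a form of Ball's Markov type 2 [3]. Its proof combines the forward and backward martingales of Naor, Peres, Schramm and Sheffield [21] with the use of regret bounds as martingale inequalities [23].

**Lemma 3 (Low regret makes walks diffusive).** *Let $(K,\|\cdot\|)$ have regret constant $R$, and let $s$ be $K$-sensitive along the edges of the graph. Then the $(\pi,w)$-walk satisfies*
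$$\mathbb E\|s(X_t)-s(X_0)\|^2\le100R^2(1+2tW).$$

*Proof.* Let $L$ be the generator of the walk. For large even $T$, consider the stationary reversible chain $Y_0,\dots,Y_T$ with transition matrix $I+(t/T)L$. It makes $J=2tW$ jumps in expectation. Since $(I+tL/T)^T\to P_t$, it suffices to bound $s(Y_T)-s(Y_0)$.

Let $p(x)$ be the probability of leaving $x$ in one step, and let $b(x)=\mathbb E[s(Y_1)-s(Y_0)\mid Y_0=x]$. Then $b(x)\in p(x)K$. For odd $i<T$ put
$$D_i=s(Y_{i+1})-s(Y_i)-b(Y_i),\qquad D_i'=s(Y_{i-1})-s(Y_i)-b(Y_i).$$
Summing over odd $i$ gives $s(Y_T)-s(Y_0)=\sum D_i-\sum D_i'$. By reversibility, the two sums have the same law.

We have $D_i\in\ell_iK$, where $\ell_i=\mathbf 1[Y_{i+1}\ne Y_i]+p(Y_i)\le2$ and $\mathbb E\sum\ell_i=J$. Cut the odd indices into consecutive blocks, closing a block as soon as its $\ell_i$ sum to at least one. There are $B\le1+\sum\ell_i$ blocks, and each block sum of the $D_i$ lies in $3K$.

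Feed these block sums, divided by three, to the rule in Definition 1. Let $a_i$ be its prediction for the block containing $i$. By (1),
$$\Big\|\sum D_i\Big\|\le\sum\langle a_i,D_i\rangle+3R\sqrt B .$$
The prediction $a_i$ is determined by $Y_0,\dots,Y_i$, and $D_i$ has conditional mean zero given these. The first term on the right is therefore a martingale, with second moment at most $\sum\mathbb E\ell_i^2\le2J$. Hence
$$\Big(\mathbb E\Big\|\sum D_i\Big\|^2\Big)^{1/2}\le\sqrt{2J}+3R\sqrt{1+J}\le5R\sqrt{1+J}.$$
Adding the same bound for $\sum D_i'$ proves the lemma. □

### 2.4 Summary of main results

The notation $\tilde O$ hides $1/\epsilon$ and polynomial factors in $\log(1/\delta)$, $\log n$ and $\log N$.

**Main Result 1 (Theorems 4 and 12, informal).** *In a norm with regret constant $R$, every bounded statistic of sensitivity one can be released privately with error*
$$\tilde O(R)\cdot\big(\mathrm{dist}(s(x),\mathcal H)+\sqrt{\log|\mathcal H|}\big).$$
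*Under zCDP this is optimal on every bounded convex model, up to the factor $R$, logarithms of the dimension and diameter, and an additive $\rho^{-1/2}$.*

**Main Result 2 (Theorems 8 and 13, informal).** *When neighboring covariance matrices may differ by one in spectral norm, the optimal variance loss of private rank-$k$ PCA is $\tilde\Theta(k\sqrt{kn})$ for $k\le n/2$. It is attained in polynomial time on every input.*

**Main Result 3 (Theorem 11, informal).** *Optimization over a finite set $\Theta$, with regret constant $R$, has a $\rho$-KL-stable solution with expected error $O(R\sqrt{\log|\Theta|/\rho})$.*

### 2.5 Detailed comparison to prior work

**Square-root bounds for query release.** Bounds of the form in Main Result 1 are known in $\ell_2$, by the projection mechanism [22], and in $\ell_\infty$, by the median mechanism, boosting and private multiplicative weights [24, 9, 16]. The first approach needs Euclidean sensitivity. The others pay for the logarithm of the number of linear functionals that define the norm, which is of order $n$ for the spectral norm. We know of no earlier bound of this form for the spectral norm or for general norms.

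**Private optimization in general norms.** Gopi, Lee, Liu, Shen and Tian [13] use strongly convex regularizers to obtain square-root dependence on the dimension for convex losses. Main Result 3 drops convexity and replaces dimension by entropy, but gives a weaker privacy guarantee.

**PCA under spectral-norm changes.** Kapralov and Talwar [17] treat this model under pure privacy, where the error is at least linear in $n$. The noisy power method [15, 2] gives square-root dependence on $n$, with factors that depend on the spectrum. Recent gap-free algorithms [12, 14] concern independent Gaussian or sub-Gaussian rows. Our algorithm is a noisy power method applied to a filtered matrix, and it uses deflation as in [17].

**Nonlinear spectral gaps.** Lemma 5 adapts an argument of Naor [19, 20], who combined Markov type with John's theorem to obtain embeddings of small average distortion. The duality between maximum variance and fastest mixing is due to Sun, Boyd, Xiao and Diaconis [25]. Related tools were used for nearest neighbor search in [1]. Updating a measure by small Gaussian observations is Eldan's stochastic localization [11], and the entropy argument in Section 5 has a precedent in [5]. Our contribution is to turn these ideas into private mechanisms whose cost is charged to the description length of the answer.

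## 3 Private Estimation via Adaptive Gaussian Mechanisms

We allow descriptions of different lengths, encoded by a distribution $q$ on the candidates. The uniform distribution gives Main Result 1.

**Theorem 4 (Square-root entropy bound).** *Let $\|\cdot\|$ be a norm on $\mathbb R^N$ with regret constant $R$. Let $s$ be a statistic with sensitivity one and bounded range. Let $q$ be a distribution of full support on a finite set $\mathcal H\subset\mathbb R^N$. There is a $\rho$-zCDP mechanism $\mathcal M$ such that, for every data set $x$,*
$$\mathbb E\|\mathcal M(x)-s(x)\|^2\le O(R^2\log N)\cdot\min_{\theta\in\mathcal H}\Big\{1+\|s(x)-\theta\|^2+\frac1\rho\ln\frac1{q(\theta)}\Big\}.$$

We first make the problem finite. Let $Z_0$ be a finite $1$-net of the range of $s$, and round $s(x)$ to a nearest point $z(x)\in Z_0$. For every two points of $Z_0\cup\mathcal H$ at distance $r$, divide the segment between them into $\lceil r\rceil$ equal pieces. Let $Z$ consist of $Z_0\cup\mathcal H$ and all the division points.

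Let $G$ be the graph on $Z$ that joins points at distance at most one. It is connected. Call $h:Z\to\mathbb R^{Z}$ *admissible* if it vanishes at a fixed base point and $|h(z)-h(z')|\le1$ on every edge. Admissible maps form a compact set, and they satisfy
$$|h(z)-h(z')|\le\big\lceil\|z-z'\|\big\rceil\qquad\text{for }z,z'\in Z_0\cup\mathcal H .\tag{3}$$
For a distribution $\pi$ on $Z$ and $X\sim\pi$, define
$$V(\pi)=\max_{h\text{ admissible}}\mathbb E|h(X)-\mathbb Eh(X)|^2 .$$
Fix a maximizer $h_\pi$ that depends measurably on $\pi$.

### 3.1 An uncertain posterior has an informative query

**Lemma 5.** *For every distribution $\pi$ on $Z$ and $X\sim\pi$,*
$$\mathbb E\|X-\mathbb EX\|^2\le400R^2\big(1+V(\pi)\ln(4N)\big).$$

*Proof.* Both sides are continuous in $\pi$, so assume that $\pi$ has full support. In terms of the Gram matrix $Y$ of $h$, the quantity $V(\pi)$ is the value of the semidefinite program
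$$\max\ \langle\mathrm{diag}(\pi)-\pi\pi^T,Y\rangle\quad\text{subject to }Y\succeq0\text{ and }Y_{zz}+Y_{z'z'}-2Y_{zz'}\le1\text{ on edges}.$$
The value is finite, and $Y=I/4$ is strictly feasible. Strong duality gives edge weights $w_e\ge0$ of total $V(\pi)$ that satisfy (2). Consider the $(\pi,w)$-walk.

Put $f(z)=z-\mathbb EX$, and write $\|g\|_\pi=(\mathbb E\|g(X)\|^2)^{1/2}$. By John's theorem, some Euclidean norm lies between $\|\cdot\|$ and $\sqrt N\|\cdot\|$. Apply the spectral gap to each coordinate in an orthonormal basis for that norm. This gives
$$\|P_tf\|_\pi\le\sqrt N\,e^{-t}\|f\|_\pi .$$
For $t=\frac12\ln(4N)$ the right side is $\|f\|_\pi/2$, so $\|f\|_\pi\le2\|f-P_tf\|_\pi$. By Jensen's inequality and Lemma 3, applied to the identity map on $Z$,
$$\|f\|_\pi^2\le4\,\mathbb E\|X_t-X_0\|^2\le400R^2\big(1+2tV(\pi)\big).\qquad\square$$

### 3.2 The mechanism for a known prior

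---

**Algorithm 1** Gaussian localization

**Input:** a private point $z\in Z_0$, a public prior $\pi$ on $Z_0$, and $\rho$.

1. Choose $T$ so large that $\eta=2\rho/(9T)$ satisfies $\eta\cdot\mathrm{diam}(G)^2\le8$. Set $\pi_1=\pi$.
2. For $i=1,\dots,T$, let $h_i=h_{\pi_i}$ and release $y_i=\sqrt\eta\,h_i(z)+\mathcal N(0,I)$. Set
$$\pi_{i+1}(z')\ \propto\ \pi_i(z')\exp\big(-|y_i-\sqrt\eta\,h_i(z')|^2/2\big).$$
3. Output the mean $\hat z$ of $\pi_i$ for a uniformly random $i\in\{1,\dots,T\}$.

---

Neighboring data sets satisfy $\|z(x)-z(x')\|\le3$. By (3), each round is a Gaussian mechanism of sensitivity $3\sqrt\eta$. The algorithm is therefore $\rho$-zCDP, whatever the prior.

**Lemma 6 (Average error).** *Let $\theta:Z_0\to\mathcal H$ be any map, and put $\Delta(z)=\lceil\|z-\theta(z)\|\rceil$. If Algorithm 1 is run on $X\sim\pi$, then*
$$\mathbb E\|\hat z-X\|^2\le400R^2\Big(1+\ln(4N)\;\mathbb E\Big[\frac{36}\rho\ln\frac1{q(\theta(X))}+4\Delta(X)^2\Big]\Big).$$

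*Proof.* Condition on $y_1,\dots,y_{i-1}$, so that $X$ has law $\pi_i$. Let $p_z$ be the density of $y_i$ when $X=z$, let $\bar p=\mathbb Ep_X$, and let $X'$ be an independent copy of $X$. KL divergence dominates squared Hellinger distance, so
$$I(X;y_i)\ge\mathbb E\int(\sqrt{p_X}-\sqrt{\bar p})^2\ge\frac12\,\mathbb E\int(\sqrt{p_X}-\sqrt{p_{X'}})^2=\mathbb E\Big[1-e^{-\eta|h_i(X)-h_i(X')|^2/8}\Big].$$
The exponent has magnitude at most one, and $1-e^{-a}\ge a/2$ on $[0,1]$. Hence $I(X;y_i)\ge\eta V(\pi_i)/8$.

Little of this information concerns the position of $X$ within its cell. By (3),
$$I(X;y_i\mid\theta(X))\le\mathbb E\,\mathrm{KL}(p_X\|p_{\theta(X)})\le\frac\eta2\,\mathbb E\Delta(X)^2 .$$
Since $\theta(X)$ is a function of $X$, we have $I(\theta(X);y_i)=I(X;y_i)-I(X;y_i\mid\theta(X))$. Average over the past and sum over $i$. The chain rule gives
$$\frac\eta8\sum_i\mathbb EV(\pi_i)-\frac{\eta T}2\,\mathbb E\Delta(X)^2\ \le\ I(\theta(X);y_1,\dots,y_T)\ \le\ \mathbb E\ln\frac1{q(\theta(X))}.$$
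As $\eta T=2\rho/9$, this says
$$\frac1T\sum_i\mathbb EV(\pi_i)\le\mathbb E\Big[\frac{36}\rho\ln\frac1{q(\theta(X))}+4\Delta(X)^2\Big].$$
Now apply Lemma 5 to each posterior $\pi_i$. □

*Proof of Theorem 4.* Let $\theta(z)$ minimize $\|z-\theta\|^2+\rho^{-1}\ln(1/q(\theta))$. Write the bound of Lemma 6 as $\mathbb E_\pi\beta(X)$, where the function $\beta$ does not depend on $\pi$.

Consider all finite mixtures of instances of Algorithm 1. They are $\rho$-zCDP, and their risk vectors $r(z)=\mathbb E\|\hat z-z\|^2$ form a bounded convex subset of $\mathbb R^{Z_0}$. By the minimax theorem and Lemma 6,
$$\inf_r\max_z\,(r(z)-\beta(z))=\max_\pi\inf_r\,\mathbb E_\pi[r(X)-\beta(X)]\le0 .$$
Some mixture therefore has $r(z)\le\beta(z)+1$ for all $z$. Since $\|z(x)-s(x)\|\le1$, undoing the rounding changes only the constant. □

### 3.3 Vector-valued and matrix-valued queries

**Corollary 7 (Query release in any norm).** *Let $\|\cdot\|$ have regret constant $R$, and let $f$ map a finite universe $U$ into its unit ball. For data sets of at most $m$ records, with addition or removal of a record as the neighbor relation, the sum $\sum_if(x_i)$ can be released under $\rho$-zCDP with expected error at most $\alpha m$, for $\alpha\in(0,1]$, provided*
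$$m\ \ge\ c\,R^3\log N\cdot\frac{\sqrt{\log(|U|+1)}}{\alpha^2\sqrt\rho}$$
*for an absolute constant $c$. For symmetric $n\times n$ matrices in spectral norm, $R^3\log N=O(\log^{5/2}n)$.*

*Proof.* We use Maurey's sampling argument. Pad the vectors $f(x_i)$ with zeros to a list of length $m$, with mean $\bar v$. Sample $v_1,\dots,v_j$ independently from the list. Applying (1) to $(v_i-\bar v)/2$ and taking expectations gives $\mathbb E\|\sum(v_i-\bar v)\|\le2R\sqrt j$.

The true sum is thus within $2Rm/\sqrt j$ of
$$\mathcal H=\Big\{\tfrac mj(v_1+\dots+v_j):v_i\in f(U)\cup\{0\}\Big\}.$$
Here $\ln|\mathcal H|\le jL$, where $L=\ln(|U|+1)$. Take $j=\lceil Rm\sqrt{\rho/L}\rceil$. The quantity inside the ceiling is at least one by the hypothesis on $m$. Theorem 4 bounds the mean squared error by
$$O(R^2\log N)\Big(1+\frac{4R^2m^2}j+\frac{jL}\rho\Big)=O\big(R^3\log N\cdot m\sqrt{L/\rho}\big)\le\alpha^2m^2 .\qquad\square$$

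Diagonal matrices encode $n$ counting queries. For these, Bun, Ullman and Vadhan [8] show that about $\sqrt{\log|U|}/\alpha^2$ records are necessary in the worst case, up to logarithmic factors. Their bound holds for $(1,o(1/m))$-privacy and small $\alpha$, once $n\ge\log_2|U|/\alpha^2$ and $|U|$ exceeds a fixed polynomial in $1/\alpha$. In this range, noncommuting matrices cost only logarithmic factors more than commuting ones.

Theorem 4 also covers parametric models. Suppose a family of matrices is the image of $[0,1]^p$ under a map that is $\Lambda$-Lipschitz from $\ell_\infty$ to the spectral norm. A grid gives spectral error
$$O(\log n)\cdot\Big(\text{distance to the family}+\sqrt{p\log(2+\Lambda)/\rho}\Big).$$

## 4 Private Singular Subspace Computation Without a Gap

In this section the input is a symmetric matrix $C\in\mathbb R^{n\times n}$, and $C,C'$ are neighbors if $\|C-C'\|_2\le1$. For $C=A^TA$, this protects any block of rows of spectral norm at most one. Running times assume exact real arithmetic, with eigendecomposition and Gaussian sampling as primitives.

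### 4.1 Variance guarantee

**Theorem 8 (Worst-case utility).** *There is a $\rho$-zCDP algorithm that, for every $C$ and $k\le n$, outputs orthonormal vectors $v_1,\dots,v_k$ with the following guarantee. With probability at least $1-1/n$, it runs in time polynomial in $n$ and $\log(2+\|C\|_2)$, and*
$$v_i^TCv_i\ \ge\ \lambda_i(C)-O\big(\sqrt{kn\log n/\rho}\big)\qquad\text{for all }i\le k .$$

The main step is the case $k=1$. For a threshold $\tau$ and a width $w$, define the filter
$$\Phi_w=\exp\big(-(C-\tau I)^2/2w^2\big).$$
We first run a noisy power method on a narrow filter. Its output has some weight on very small eigenvalues, which a sequence of wider filters then removes.

---

**Algorithm 2** Filtered power method

**Input:** a symmetric matrix $C$ of dimension at most $n$, and $\rho$.

Set $T=1+\lceil30\ln n\rceil$, $\gamma=1/(100\sqrt n)$, $D=125\sqrt{nT/\rho}$ and $D_j=32^jD$. All $g_t,g_j'$ are independent standard Gaussian vectors.

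1. Release $\tau=\lambda_1(C)+\mathcal N(0,3/\rho)$ and $b=\|C\|_2+\mathcal N(0,3/\rho)$. Let $J\ge0$ be least with $D_{J+1}\ge|b|+|\tau|+D$.
2. Set $y_0=0$. For $t=1,\dots,T$, release $y_t=\Phi_D(2y_{t-1})+\gamma g_t$, and stop as soon as $|y_t|\ge1/2$. If this never happens, output an arbitrary unit vector.
3. Set $z_0=y_t$. For $j=1,\dots,J$, clip $z_{j-1}$ to length at most $2$ and release $z_j=\Phi_{D_j}z_{j-1}+16^{-j}\gamma g_j'$.
4. Output $v=z_J/|z_J|$.

---

**Lemma 9.** *Algorithm 2 is $\rho$-zCDP. With probability at least $1-1/n^2$, it outputs $v$ with $v^TCv\ge\lambda_1(C)-37D$.*

*Proof.* **Privacy.** We have $\Phi_w=\mathbb E\,e^{\mathrm i\xi(C-\tau I)/w}$ for a standard Gaussian $\xi$. Since $\|e^{\mathrm iA}-e^{\mathrm iB}\|_2\le\|A-B\|_2$ for symmetric $A,B$, the filter changes by at most $1/w$ in spectral norm between neighbors.

Step 1 costs $\rho/3$. In Step 2 the filter is applied to vectors of length at most one, so the cost is at most $T/(2D^2\gamma^2)\le\rho/3$. Step 3 costs at most
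$$\sum_{j\ge1}\frac{(2/D_j)^2}{2(16^{-j}\gamma)^2}=\frac2{3D^2\gamma^2}\le\frac\rho3 .$$

**Utility.** By Gaussian tail bounds, the following hold together with probability at least $1-1/(2n^2)$:

- both errors in Step 1 are at most $D/2$;
- $|g_t|\le5\sqrt n$ for all $t\le T$;
- $|g_j'|\le5\cdot2^j\sqrt n$ for all $j\ge1$.

Fix an outcome of Step 1 that satisfies the first condition. On a top eigenvector of $C$, the filter $\Phi_D$ acts by a factor of at least $e^{-1/8}>3/4$. If the recursion in Step 2 is run without stopping, the component of $y_T$ along this eigenvector is Gaussian with standard deviation at least $\gamma(3/2)^{T-1}\ge2n^2$. So Step 2 fails to stop with probability at most $1/(2n^2)$. Assume from now on that it stops and that all three conditions hold.

Write $z_0=u+e_0$ with $u=\Phi_D(2y_{t-1})$, and let $e_j$ be the noise added to $z_j$. Then $|e_j|\le8^{-j}/20$ for $j\ge0$, and $0.45\le|u|\le1$. The filters are contractions, so clipping never occurs, and
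$$z_J=\Phi_{D_J}\cdots\Phi_{D_1}u+\sum_{j=0}^J\Phi_{D_J}\cdots\Phi_{D_{j+1}}e_j .\tag{4}$$
We have $|(C-\tau I)u|\le D$. Since $1-e^{-a^2/2}\le|a|$, it follows that $|u-\Phi_{D_j}u|\le32^{-j}$. Thus $|z_J-u|\le\frac1{31}+\frac2{35}<0.1$, and $|z_J|\ge1/3$.

Let $S=((C-\tau I)^2)^{1/4}$. It commutes with the filters, and it satisfies $\|S\Phi_w\|_2\le\sqrt w$ and $\|S\|_2\le\sqrt{D_{J+1}}$. By (4),
$$|Sz_J|\le\sqrt D+\sum_{j\ge0}\frac{8^{-j}}{20}\sqrt{D_{j+1}}\le2\sqrt D .$$
Therefore $|v^T(C-\tau I)v|\le|Sv|^2\le36D$. Finally, $\tau\ge\lambda_1(C)-D/2$. □

*Proof of Theorem 8.* For $i=1,\dots,k$, run Algorithm 2 with parameter $\rho/k$ on the compression of $C$ to the orthogonal complement of $v_1,\dots,v_{i-1}$. Compression does not increase spectral norms, so privacy follows by composition. By interlacing, the compressed matrix has top eigenvalue at least $\lambda_i(C)$. Lemma 9 and a union bound give the error bound. On the same event, $J=O(\log(2+\|C\|_2))$ in every run. □

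### 4.2 Low-rank approximation to the covariance matrix

For this task the mechanism of [10] suffices, provided the spectrum is shrunk first.

**Theorem 10.** *For positive semidefinite $C$ and $k<n$, a polynomial-time $\rho$-zCDP algorithm outputs a matrix $B$ of rank at most $k$ with*
$$\mathbb E\|C-B\|_2\le\lambda_{k+1}(C)+O\big(\sqrt{kn/\rho}\big).$$

*Proof.* Let $M=C-\lambda_{k+1}(C)I$, and let $M_+$ be its positive part. Then $M_+$ has rank at most $k$, and $\|C-M_+\|_2\le\lambda_{k+1}(C)$.

For neighbors, Weyl's inequality gives $\|M-M'\|_2\le2$. Projection onto the positive semidefinite cone is firmly nonexpansive, and $M_+-M_+'$ has rank at most $2k$. Hence
$$\|M_+-M_+'\|_F^2\le\langle M_+-M_+',M-M'\rangle\le2\sqrt{2k}\,\|M_+-M_+'\|_F .$$
So $M_+$ has Frobenius sensitivity at most $\sqrt{8k}$.

Release $M_++E$, where $E$ is symmetric with independent $\mathcal N(0,4k/\rho)$ entries on and above the diagonal. Let $B$ be its best rank-$k$ approximation. Then $\|B-M_+\|_2\le2\|E\|_2$, and $\mathbb E\|E\|_2=O(\sqrt{kn/\rho})$ [26]. □

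## 5 Stable Optimization from Low Regret

In Section 3 the candidate had to approximate the whole statistic. For optimization it only has to be a good decision, which may need far fewer bits.

**Theorem 11.** *Let $(K,\|\cdot\|)$ have regret constant $R$, and let $s$ be $K$-sensitive. Let $\Theta$ be finite, and let $F_x(\theta)=\varphi_\theta(s(x))$, where each $\varphi_\theta$ is $1$-Lipschitz for $\|\cdot\|$. There is a $\rho$-KL-stable mechanism whose output $\hat\theta$ satisfies, for every $x$,*
$$\max_\theta F_x(\theta)-\mathbb EF_x(\hat\theta)\ \le\ a:=20R\sqrt{1+2\ln|\Theta|/\rho}.$$

For empirical risk minimization, take $s(x)=F_x\in\mathbb R^\Theta$ with the $\ell_\infty$ norm, and let $K$ be the symmetric convex hull of the single-record objectives. The bound has no further dependence on the dimension or on the data universe.

*Proof.* A mechanism is a family $\nu=(\nu_x)$ of distributions on $\Theta$. The required inequalities are closed conditions in a product of simplices. By compactness, we may assume that there are finitely many data sets.

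Let $\mathrm{err}_x(\nu)$ be the error at $x$, and let $\mathsf J_e(\nu)=\mathsf J(\nu_x,\nu_{x'})$ for a pair of neighbors $e=\{x,x'\}$. These functions are nonnegative, convex and lower semicontinuous. Suppose the constraints $\mathrm{err}_x\le a$ and $\mathsf J_e\le\rho$ are infeasible. By separation, some nonnegative combination of them is violated by every $\nu$ with a uniform margin. We can perturb its coefficients to be strictly positive.

It therefore suffices to fix distributions of full support, $\pi$ on data sets and $w$ on neighboring pairs, and find $\nu$ with
$$\mathbb E_\pi\mathrm{err}_x(\nu)\le a\qquad\text{and}\qquad\sum_ew_e\mathsf J_e(\nu)\le\rho .$$

Let $\theta^*(x)$ maximize $F_x$. Run the $(\pi,w)$-walk, and let $\nu_x^t$ be the law of $\theta^*(X_t)$ given $X_0=x$. These laws satisfy
$$\pi(x)\,\partial_t\nu_x^t=\sum_{x'}w_{xx'}(\nu_{x'}^t-\nu_x^t).$$
For $t>0$, neighbors have the same support. Writing $H$ for Shannon entropy, we get
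$$\frac{d}{dt}\sum_x\pi(x)H(\nu_x^t)=\sum_ew_e\mathsf J_e(\nu^t).$$
The average entropy lies in $[0,\ln|\Theta|]$. By the mean value theorem, the right side is at most $\rho$ for some $t\le\ln|\Theta|/\rho$.

At this time, the optimality of $\theta^*(X_t)$ for $F_{X_t}$ and Lemma 3 give
$$\mathbb E_\pi\mathrm{err}_x(\nu^t)\le2\,\mathbb E\|s(X_t)-s(X_0)\|\le20R\sqrt{1+2t}\le a .\qquad\square$$

Theorem 11 also limits lower bound methods. An argument that uses only the KL or total variation distance between neighbors cannot prove a bound larger than $O(R\sqrt{\log|\Theta|})$ at a constant stability level.

## 6 Lower Bounds

### 6.1 Every bounded convex model

Let $\mathcal C\subset\mathbb R^N$ be a convex set of diameter $\Gamma<\infty$. Inputs are points of $\mathcal C$, and two points are neighbors if their distance is at most one. Let $\alpha^*$ be the minimax expected error of estimating the input under $\rho$-zCDP. With $\mathsf N(\mathcal C,r)$ denoting the covering number at radius $r$, put
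$$e_\rho(\mathcal C)=\inf_{r>0}\Big\{r+\sqrt{\ln\mathsf N(\mathcal C,r)/\rho}\Big\}.$$

**Theorem 12.** *If the norm has regret constant $R$, then*
$$\alpha^*\le O\big(R\sqrt{\log N}\big)\big(1+e_\rho(\mathcal C)\big)\qquad\text{and}\qquad e_\rho(\mathcal C)\le O\big(\sqrt{\log(2+\Gamma)}\big)\big(\alpha^*+\rho^{-1/2}\big).$$

*Proof.* The first inequality is Theorem 4 applied to a net. The second is a packing argument in the style of [7].

Put $\alpha=\alpha^*+\rho^{-1/2}\ge1$, and take a mechanism with expected error at most $\alpha$. Consider $P$ points of $\mathcal C$ that lie in a ball of radius $16\alpha$ and have pairwise distances greater than $8\alpha$. By Markov's inequality, the mechanism identifies each of them with probability at least $3/4$. Any two are joined by at most $33\alpha$ neighbor steps. Theorem 2 and Fano's inequality give
$$\tfrac34\ln P\le\rho(33\alpha)^2+\ln2,$$
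so $\ln P=O(\rho\alpha^2)$.

Now let $r\ge8\alpha$ and $z\in\mathcal C$. Take a set of points of $\mathcal C$ within distance $2r$ of $z$, with pairwise distances greater than $r$. Shrinking it toward $z$ by the factor $8\alpha/r$ gives a set of the kind just considered. By taking a maximal such set, we cover the part of $\mathcal C$ within $2r$ of $z$ by $e^{O(\rho\alpha^2)}$ balls of radius $r$ centered in $\mathcal C$.

Halving the radius $O(\log(2+\Gamma))$ times gives $\ln\mathsf N(\mathcal C,8\alpha)=O(\rho\alpha^2\log(2+\Gamma))$, as required. □

### 6.2 Lower bound for subspace estimation

Call a mechanism *$\eta$-TV-stable* if its outputs on neighbors are within total variation distance $\eta$. An $(\epsilon,\delta)$-private mechanism has $\eta\le\epsilon+\delta$. A $\rho$-zCDP or $\rho$-KL-stable mechanism has $\eta\le\sqrt\rho$.

**Theorem 13.** *Let $1\le k\le n/2$ and $0<\eta\le1/72$. Suppose a mechanism outputs a rank-$k$ projector $\Pi$ and is $\eta$-TV-stable under changes of spectral norm one. Then for some positive semidefinite $C$,*
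$$\sum_{i\le k}\lambda_i(C)-\mathbb E\,\mathrm{tr}(C\Pi)=\Omega\big(k\sqrt{kn}/\eta\big).$$

*Proof.* We hide independent signs in the off-diagonal block of $C$. Let $p$ be the largest power of two with $p\le k$, and let $\ell=n-p\ge k$. Let $H$ be a $p\times p$ Hadamard matrix.

For $a\in[p]$ and $b\in\mathbb Z_\ell$, form the $p\times\ell$ matrix with entry $H_{ai}$ at position $(i,i+b\bmod\ell)$ and zeros elsewhere. These $p\ell$ matrices $W_j$ form an orthogonal basis, with $\|W_j\|_2=1$ and $\|W_j\|_F^2=p$. For uniform independent signs $\xi_j$, and $r=\lfloor1/(72\eta)\rfloor$, put
$$B=\sum_j\xi_jW_j,\qquad C=r\begin{pmatrix}0&B\\B^T&0\end{pmatrix}.$$
Adding a fixed multiple of $I$ makes all these matrices, and the segments between them, positive semidefinite. This does not change the error, so we ignore it.

**The optimum is large.** Write $\|\cdot\|_{S_1}$ and $\|\cdot\|_{S_4}$ for Schatten norms. The top $k$ eigenvalues of $C$ sum to $r\|B\|_{S_1}$.

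Replacing the signs by standard Gaussians gives a matrix with independent $\mathcal N(0,p)$ entries. By Jensen's inequality,
$$\mathbb E\|B\|_{S_4}^4\le(\pi/2)^2\,p^2\cdot p\ell(p+\ell+1)\le9p^3\ell^2 .$$
Also $\|B\|_F^2=p^2\ell$. Hölder's inequality gives $\mathbb E\|B\|_F^2\le(\mathbb E\|B\|_{S_1})^{2/3}(\mathbb E\|B\|_{S_4}^4)^{1/3}$. Hence
$$\mathbb E\|B\|_{S_1}\ge p\sqrt{p\ell}/3 .$$

**The mechanism captures little.** Let $Q$ be the upper right $p\times\ell$ block of $\Pi$, and let $a_j=\langle W_j,Q\rangle$. Since $\|\Pi-I/2\|_2=1/2$, we have $\|Q\|_2\le1/2$. So $\sum_ja_j^2=p\|Q\|_F^2\le p^2/4$.

Flipping $\xi_j$ takes $2r$ neighbor steps. The laws $P_\pm$ of the output given $\xi_j=\pm1$ are therefore within total variation $1/36$. By Cauchy–Schwarz,
$$\mathbb E\,\xi_ja_j=\tfrac12\int a_j\,(dP_+-dP_-)\le\tfrac16\big(\mathbb Ea_j^2\big)^{1/2}.$$
Summing over $j$ and using Cauchy–Schwarz again,
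$$\mathbb E\,\mathrm{tr}(C\Pi)=2r\sum_j\mathbb E\,\xi_ja_j\le r\,p\sqrt{p\ell}/6 .$$
The average error is thus at least $r\,p\sqrt{p\ell}/6$. Since $p>k/2$ and $\ell\ge n/2$, the theorem follows. □
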